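# Counting the Slow Iterations of a Safeguarded Newton Method for Box Constrained Variational Inequalities under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Fukushima showed that their Newton method for the natural residual is eventually quadratically convergent near a b-regular solution. For a modified method, we remove b-regularity and replace "eventually" by an explicit count. The Newton step comes from two ball constrained linear least squares problems with a common matrix. When it is rejected, a safeguard reduces the residual. Suppose that the Jacobian is bounded and Lipschitz continuous, and that the D-gap function satisfies a gradient inequality on the initial level set. Then all but $4n$ iterations, plus a number logarithmic in the problem constants, are quadratically convergent Newton steps. The safeguard is steepest descent, and its total work is also bounded. With other safeguards, the count holds under an error bound if the problem is monotone or the initial residual is small; in the latter case a safeguard call may have exponential cost. The solution may be nonisolated and degenerate, and the count does not involve the size of its strict complementarity margins. For affine problems it bounds the number of iterations needed to find an exact solution.

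**Key words:** Variational inequality problem, mixed complementarity problem, natural residual, D-gap function, nonisolated solutions, error bound, quadratic convergence, iteration complexity.

## 1 Introduction

Consider a box $\mathbb B=[l,u]\subseteq\mathbb R^n$ with $-\infty\le l_i<u_i\le\infty$ and a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$. The box constrained variational inequality problem (BVIP) asks for a point $x^*\in\mathbb B$ with
$$F(x^*)^T(x-x^*)\ge0\qquad\forall x\in\mathbb B. \tag{1}$$
Let $\Pi$ be the projection onto $\mathbb B$, and put
$$z(x):=x-F(x),\qquad r(x):=x-\Pi(z(x)),\qquad \rho(x):=\|r(x)\|.$$
The solution set $\mathcal S$ of (1) is the zero set of the natural residual $r$. For fixed $0<\alpha<1<\beta$, it is also the zero set of the continuously differentiable D-gap function [11, 17]
$$g:=g_\alpha-g_\beta,\qquad g_\gamma(x):=\max_{y\in\mathbb B}\Big\{F(x)^T(x-y)-\frac\gamma2\|x-y\|^2\Big\}.$$

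Kanzow and Fukushima [13] apply a nonsmooth Newton method to $r(x)=0$ and globalize it with $g$. Their main result [13, Theorem 3.5] assumes that some accumulation point is a b-regular solution. The whole sequence then converges, full Newton steps are eventually accepted, and the rate is Q-superlinear. It is Q-quadratic if $F'$ is locally Lipschitz continuous. For affine $F$ the method terminates finitely [13, Theorem 3.6].

This leaves two limitations. First, b-regularity forces the solution to be isolated. Second, the theorem does not say how many iterations pass before fast convergence begins. The relevant neighbourhood depends on the *margins* of $x^*$, that is, on the numbers
$$|z_i(x^*)-s|,\qquad i=1,\dots,n,\quad s\in\{l_i,u_i\}\text{ finite}.$$
For a nonlinear complementarity problem these are the numbers $x_i^*+F_i(x^*)$. A positive margin can be arbitrarily small even if the problem is well conditioned.

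We remove both limitations for a modified method. In place of b-regularity we use one of the inequalities
$$\rho(x)\le\chi\|\nabla g(x)\|, \tag{GD}$$
$$\operatorname{dist}(x,\mathcal S)\le\chi\rho(x), \tag{EB}$$
where $\chi\ge1$. Both hold near every b-regular solution, and both allow nonisolated solutions.

Suppose that $\|F'\|\le L$, that $F'$ is $M$-Lipschitz, and that (GD) holds on the initial level set. Put $\kappa:=1+L+\chi$. We prove that the method reduces the residual by a factor $\delta\in(0,1/2]$ within
$$4n+O\big(\log\kappa+\log^+(M\rho(x^0))\big)+\lceil\log_2\log_2(1/\delta)\rceil$$
iterations. The dependence on $n$ and $\delta$ is additive, and the doubly logarithmic term has coefficient one, as for Newton's method on a regular smooth equation. The method needs none of the constants $L,M,\chi$. An iteration may include a call of a steepest descent safeguard, and the total number of descent steps is bounded independently of $\delta$. With other safeguards, the same count holds under (EB) if $F$ is monotone or $\rho(x^0)$ is small. Local versions of the assumptions give all conclusions of [13, Theorem 3.5] for the modified method.

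Earlier work has weakened b-regularity in several ways.

- Daryina, Izmailov and Solodov [6] use the identification technique of [8] and impose both complementarity equations for degenerate indices. Our Newton step uses the same device. Their regularity condition still implies that the solution is isolated.
- The LP-Newton and constrained Levenberg–Marquardt methods converge quadratically to nonisolated solutions under an error bound for every branch of the solution set [7, 10].
- For monotone complementarity problems with an error bound, Dan, Yamashita and Fukushima [5, 22] identify the degenerate indices at the limit of the iterates and obtain fast asymptotic convergence. We take from them the idea of using this limit as the reference solution.
- The methods of Fischer [9] and Lee and Wright [15] work under an error bound, but solve a linearized variational inequality, at least approximately, in every iteration.
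- Roubal [19] gives explicit semilocal results. For boxes he assumes nonsingular principal submatrices, and his threshold depends on the residuals of branch solutions that do not solve (1).

To our knowledge, none of these works bounds the number of slow iterations independently of the margins at a singular solution.

Our count rests on the principle that each variable causes difficulty only at one scale. It is familiar from linear programming [20, 21] and policy iteration [12, 23]. The new difficulty is that the limit is not fixed in advance. A Newton step may move it, and it may lie outside the trust region. Lemma 3.5 overcomes this by comparing two trust region radii.

Section 2 collects facts about $g$, (GD) and (EB). Section 3 contains the algorithm and its analysis. Section 4 gives examples, and Section 5 closes with some remarks.

Norms are Euclidean or spectral, $B(x,R)$ is a closed ball, and $\log^+t:=\max\{0,\log t\}$. Constants hidden in $O(\cdot)$ in complexity bounds depend only on $\alpha,\beta$ and the line search parameters $\sigma,\lambda$.

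## 2 Preliminaries

By [13, Proposition 2.3], there are constants $0<c_1\le c_2$, depending only on $\alpha$ and $\beta$, such that
$$c_1\rho(x)^2\le g(x)\le c_2\rho(x)^2\qquad\forall x\in\mathbb R^n. \tag{2}$$
Put $p_\gamma(x):=x-\Pi(x-F(x)/\gamma)$, so that $r=p_1$. The $i$th component of $p_\gamma(x)$ is the projection of $F_i(x)/\gamma$ onto $[x_i-u_i,\,x_i-l_i]$. Hence, if $\|F'\|\le L$, then $p_\gamma$ is Lipschitz continuous with constant $1+L/\gamma$. We write $\Lambda:=1+L$. The formula for $\nabla g_\gamma$ in [11] gives
$$\nabla g(x)=F'(x)^Ta(x)+b(x),\qquad a:=p_\alpha-p_\beta,\quad b:=\beta p_\beta-\alpha p_\alpha. \tag{3}$$

The first lemma uses the scalar case of the monotonicity properties of projections in [3].

**Lemma 2.1** *For all $x$ and $i$, we have $a_i(x)b_i(x)\ge0$ and*
$$\frac{\beta-\alpha}{\beta}|r_i(x)|\le|a_i(x)|+|b_i(x)|\le\frac{\beta-\alpha}{\alpha}|r_i(x)|.$$

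**Proof.** As $\gamma$ increases, $p_{\gamma,i}$ keeps its sign, $|p_{\gamma,i}|$ does not increase, and $\gamma|p_{\gamma,i}|$ does not decrease. So each of $a_i,b_i$ vanishes or has the sign of $r_i$. Moreover, $|p_{\beta,i}|\ge|r_i|/\beta$ and $|p_{\alpha,i}|\le|r_i|/\alpha$. The bounds now follow from $b+\alpha a=(\beta-\alpha)p_\beta$, $b+\beta a=(\beta-\alpha)p_\alpha$ and $\alpha<1<\beta$. □

Fix $\sigma\in(0,1/2)$ and $\lambda\in(0,1)$. A *descent step* maps $y$ to $y^+:=y-t\nabla g(y)$, where $t$ is the largest number in $\{1,\lambda,\lambda^2,\dots\}$ with
$$g(y^+)\le g(y)-\sigma t\|\nabla g(y)\|^2 .$$
Every accumulation point of an infinite sequence of descent steps is stationary for $g$ [1, Proposition 1.2.1]. The next lemma is the usual consequence of a gradient inequality; see [16] for such inequalities for D-gap functions.

**Lemma 2.2** *Let $y^0,y^1,\dots$ be generated by descent steps.*

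(a) *If (GD) holds at $y^0,\dots,y^{j-1}$, the path from $y^0$ to $y^j$ has length at most $(2c_2\chi/\sigma)\rho(y^0)$. If (GD) holds at all $y^j$, then $\rho(y^j)\to0$.*

(b) *Suppose that (GD) holds at all $y^j$, and that $\|F'\|\le L$ and $F'$ is $M$-Lipschitz on $\mathbb R^n$. Let $\eta\in(0,1/2]$. Then $\rho(y^j)\le\eta\rho(y^0)$ is reached after $O\big(\chi^2(\Lambda^2+M\rho(y^0))\log(1/\eta)\big)$ steps.*

**Proof.** (a) If (GD) holds at $y$, then (2) gives
$$g(y)-g(y^+)\ge\sigma\|y^+-y\|\,\|\nabla g(y)\|\ge\frac{\sigma\sqrt{g(y)}}{\chi\sqrt{c_2}}\|y^+-y\|.$$
The left side is at most $2\sqrt{g(y)}\big(\sqrt{g(y)}-\sqrt{g(y^+)}\big)$. Dividing by $\sqrt{g(y)}$ and summing yields the length bound. An infinite sequence therefore converges. Its limit is stationary, so (GD) gives $\rho(y^j)\to0$.

(b) By (3) and Lemma 2.1,
$$\|\nabla g(y')-\nabla g(y)\|\le\Gamma\|y'-y\|\qquad\forall y',$$
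with $1\le\Gamma=O(\Lambda^2+M\rho(y))$. Every $t\le2(1-\sigma)/\Gamma$ passes the line search test, so the accepted step size is at least $\lambda/\Gamma$. Thus
$$g(y^+)\le\Big(1-\frac{\sigma\lambda}{c_2\Gamma\chi^2}\Big)g(y).$$
Since $\rho(y^j)\le\sqrt{c_2/c_1}\,\rho(y^0)$, the claim follows from (2). □

We next give conditions that imply (GD). A solution $\bar x$ is *semistable* [2] if $\|x-\bar x\|\le C\rho(x)$ near $\bar x$ for some $C$. It is *b-regular* if the matrices with rows $\nabla F_i(\bar x)^T$ for $i\in J$ and $e_i^T$ for $i\notin J$ are nonsingular whenever
$$\{i: z_i(\bar x)\in(l_i,u_i)\}\subseteq J\subseteq\{i: z_i(\bar x)\in[l_i,u_i]\}.$$
The matrices in part (c) below were used for error bounds by Chen and Xiang [4].

**Proposition 2.3**

(a) *Every b-regular solution is semistable. Near a semistable solution, (GD) and (EB) hold for some $\chi$.*

(b) *If $F$ is affine, then (GD) holds on $\{x:\rho(x)\le\bar\rho\}$ for some $\chi$ and some $\bar\rho>0$.*

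(c) *Suppose that $\|(I-D+DF'(x))^{-1}\|\le\chi_0$ for all $x$ and all diagonal matrices $D$ with entries in $[0,1]$. Then (GD) holds on $\mathbb R^n$ with $\chi=\beta\chi_0/(\beta-\alpha)$. If $F$ is a uniform $P$-function with modulus $\mu$ and $\|F'\|\le L$, one may take $\chi_0=\max\{1,L\}/\mu$.*

**Proof.** (a) Let hats denote the objects obtained when $F$ is replaced by its linearization at the solution $\bar x$, and write $x=\bar x+h$. The maps $\hat p_\gamma$ are piecewise affine and vanish at $\bar x$. Hence they and $\nabla\hat g$ are positively homogeneous in $h$ for small $h$. By nonexpansiveness of $\Pi$ and (3),
$$r(x)-\hat r(x)=o(\|h\|),\qquad\nabla g(x)-\nabla\hat g(x)=o(\|h\|).$$
For small $h$ we have $\hat r(x)=Hh$, where $H$ is one of the finitely many matrices in the definition of b-regularity. So b-regularity implies semistability.

Semistability implies (EB), and also $\|\hat r(x)\|\ge c\|h\|$ for some $c>0$ and small $h$. Integration along the segment from $\bar x$ to $x$ gives
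$$\nabla\hat g(x)^Th=2\hat g(x)\ge2c_1c^2\|h\|^2.$$
Thus $\|\nabla g(x)\|\ge c_1c^2\|h\|$ for small $h$. Since $\rho(x)=O(\|h\|)$, (GD) follows.

(b) The map $\nabla g$ is piecewise affine, so its zero set $Z$ is a finite union of convex polyhedra. As $g$ is constant on each of them, it takes finitely many values on $Z$. Robinson's theorem [18] states that polyhedral multifunctions are locally upper Lipschitz continuous. Applied to $(\nabla g)^{-1}$, it gives a constant $C$ with $\operatorname{dist}(x,Z)\le C\|\nabla g(x)\|$ whenever $\|\nabla g(x)\|$ is small.

By Lemma 2.1, $\|\nabla g(x)\|=O(\Lambda\rho(x))$. So if $\rho(x)$ is small enough, $g$ is smaller at a nearest point of $Z$ than every positive value of $g$ on $Z$. That point is a solution, and $\rho(x)\le\Lambda C\|\nabla g(x)\|$.

(c) Put $v:=a+b$. By Lemma 2.1, $a=Dv$ and $b=(I-D)v$ for an admissible $D$. Hence $\nabla g=(I-D+DF')^Tv$, and $\|v\|\ge(\beta-\alpha)\rho/\beta$. This proves the first claim.

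For a uniform $P$-function and $h\ne0$, some index $i$ satisfies $h_i(F'(x)h)_i\ge\mu\|h\|^2$. The two factors have the same sign, and their absolute values are at least $\mu\|h\|/L$ and $\mu\|h\|$, respectively. Every convex combination of them has absolute value at least $\mu\|h\|/\max\{1,L\}$. □

The constant in (c) does not change if the box is changed or a constant vector is added to $F$. It therefore contains no information about the margins.

Finally, let $r^y$ be the natural residual for the linearization of $F$ at $y$. A *linearization step* maps $y$ to $y+d$, where $d$ is a vector of least norm with $\|r^y(y+d)\|\le\rho(y)/4$. Since $r^y$ is affine on each of at most $3^n$ polyhedra covering $\mathbb R^n$, this step requires at most $3^n$ convex programs.

**Lemma 2.4** *Suppose that (EB) holds at $y$ and that $\|F'(y+h)-F'(y)\|\le1/(4\chi)$ for $\|h\|\le\chi\rho(y)$. Then a linearization step exists, and every such step satisfies $\|d\|\le\chi\rho(y)$ and $\rho(y+d)\le\rho(y)/2$.*

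**Proof.** For $\|h\|\le\chi\rho(y)$ we have
$$\|r(y+h)-r^y(y+h)\|\le\|F(y+h)-F(y)-F'(y)h\|\le\rho(y)/4.$$
So the step to a nearest solution is feasible, which gives $\|d\|\le\chi\rho(y)$. The same inequality with $h=d$ gives the last claim. □

## 3 Algorithm and Convergence

We first describe the smooth system to which the Newton step is applied. Let $x\in\mathbb R^n$ and $\theta>0$. Call an index $i$ *uncertain* if $|z_i(x)-s_i|\le\theta$ for a finite bound $s_i\in\{l_i,u_i\}$, and fix one such $s_i$. The map $\Phi=\Phi(\,\cdot\,;x,\theta)$ has the following components:
$$\begin{array}{ll}
F_i(y)\ \text{ and }\ y_i-s_i&\text{if $i$ is uncertain},\\
F_i(y)&\text{if $i$ is not uncertain and } l_i<z_i(x)<u_i,\\
y_i-\Pi(z(x))_i&\text{otherwise}.
\end{array}$$

**Lemma 3.1** *Let $\|z(y)-z(x)\|\le\theta$.*

(a) *We have $\rho(y)\le\|\Phi(y)\|$.*

(b) *If $y\in\mathcal S$, then $\|\Phi(y)\|\le\sqrt n\,m$, where $m$ is the largest margin of $y$ not exceeding $2\theta$, and $m:=0$ if there is none.*

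**Proof.** If $i$ is not uncertain, then $z_i(y)$ and $z_i(x)$ lie on the same side of each bound. The corresponding component of $\Phi(y)$ is therefore $r_i(y)$.

Let $i$ be uncertain. The number $r_i(y)$ is the projection of $F_i(y)$ onto an interval containing $y_i-s_i$. So it lies between $F_i(y)$ and $y_i-s_i$, which proves (a). If $y\in\mathcal S$, then $(y_i-s_i)F_i(y)\le0$ by (1). Hence
$$F_i(y)^2+(y_i-s_i)^2\le(z_i(y)-s_i)^2 .$$
Since $|z_i(y)-s_i|\le2\theta$, the right side is at most $m^2$. This proves (b). □

The method has one adaptive parameter $K_k$. It estimates both the size of the Jacobian and the ratio of distance to residual.

**Algorithm 3.2** (*Safeguarded Newton Method with Two Radii*)

(S.0) Choose $x^0\in\mathbb R^n$. Let $K_{-1}=K_0$ be the smallest power of two that is at least $1+\|F'(x^0)\|$. Set $k:=0$.

(S.1) Set $\rho_k:=\rho(x^k)$. If $\rho_k=0$, STOP. Otherwise set
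$$\Delta_k:=K_k\rho_k,\qquad\theta_k:=4K_k\Delta_k,\qquad\eta_k:=\frac1{512\sqrt n\,K_k^2}.$$
If $K_k>K_{k-1}$, go to (S.3).

(S.2) Let $\Phi_k:=\Phi(\,\cdot\,;x^k,\theta_k)$ and $\varphi_k(d):=\|\Phi_k(x^k)+\Phi_k'(x^k)d\|$. Let $\tilde d^k$ minimize $\varphi_k$ on $B(0,\Delta_k)$, and let $d^k$ minimize $\varphi_k$ on $B(0,2\Delta_k)$. If
$$\varphi_k(\tilde d^k)\le\eta_k\rho_k\quad\text{and}\quad\rho(x^k+d^k)\le\eta_k\rho_k,$$
accept the Newton step $x^{k+1}:=x^k+d^k$ and go to (S.4).

(S.3) Run a safeguard from $x^k$ until it finds a point $x^{k+1}$ with $\rho(x^{k+1})\le\eta_k\rho_k$.

(S.4) Let $K_{k+1}$ be the smallest power of two that is at least $K_k$, at least $1+\|F'(x^{k+1})\|$ and, if (S.3) was executed, at least $2\|x^{k+1}-x^k\|/\rho_k$. Set $k\leftarrow k+1$ and go to (S.1).

The two problems in (S.2) have the same matrix, with at most $2n$ rows. One singular value decomposition reduces each of them to a scalar equation. No rank condition is needed, and any minimizers may be used.

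We consider three safeguards.

- **Safeguard G** takes descent steps for the D-gap function.
- **Safeguard P** takes linearization steps as long as they exist and halve the residual. At the first failure it discards that step and continues with G.
- **Safeguard E**, for monotone and Lipschitz continuous $F$, runs the extragradient method from $\Pi(x^k)$ with a fixed step size smaller than the reciprocal of the Lipschitz constant. If $\mathcal S\neq\emptyset$, its iterates converge to a solution, and their distance to each solution is nonincreasing [14].

The following global result needs no further assumption.

**Theorem 3.3** *With Safeguard G or P, one of the following occurs: the algorithm stops at a solution; it generates an infinite sequence with $\rho_k\to0$; or one call of the safeguard does not terminate, and every accumulation point of its iterates is stationary for $g$.*

**Proof.** Each completed iteration gives $\rho_{k+1}\le2^{-9}\rho_k$. A call that does not terminate consists, from some point on, of descent steps. □

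The main theorem is proved for an arbitrary safeguard under the following assumption on the run. Corollaries 3.7 and 3.8 derive it from (GD) or (EB).

**Assumption A.** Every call of the safeguard terminates, and $\bar K:=\sup_kK_k<\infty$.

Let Assumption A hold until the end of the proof of Theorem 3.6. If the algorithm stops, we extend $x^k$, $\rho_k$ and $K_k$ by their last values. For all $k$,
$$\rho_{k+1}\le\eta_k\rho_k\le2^{-9}\rho_k,\qquad\|x^{k+1}-x^k\|\le2K_{k+1}\rho_k. \tag{4}$$
Hence $x^k$ converges to a solution $x^*$, and
$$\|x^k-x^*\|\le3\bar K\rho_k. \tag{5}$$

Let $\nu$ be the number of intervals $(2^{j-1},2^j]$, $j\in\mathbb Z$, that contain a margin of $x^*$. Then $\nu\le2n$, and $\nu\le n$ for a nonlinear complementarity problem. Let $m_k$ be the largest margin of $x^*$ not exceeding $2\theta_k$, with $m_k:=0$ if there is none. Finally, put
$$\varepsilon_k:=\max_{\|h\|\le3\Delta_k}\|F'(x^k+h)-F'(x^k)\|.$$

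Call iteration $k$ *steady* if
$$K_k=K_{k-1}\qquad\text{and}\qquad K_{k+j}\le2^{j-1}K_k\quad\forall j\ge1.$$
In particular, $K_{k+1}=K_k$ at a steady iteration.

**Lemma 3.4** *At most $2\log_2(\bar K/K_0)$ iterations are not steady.*

**Proof.** The first condition fails at most $\log_2(\bar K/K_0)$ times. If the second fails at $k$, then $K_{k+j}\ge2^jK_k$ for some $j\ge1$, because all $K_k$ are powers of two. Take the first such $k$, mark the indices $k,\dots,k+j-1$, and repeat from $k+j$. The marked blocks are disjoint and contain all indices at which the second condition fails. Across a block of length $j$, the parameter grows by a factor of at least $2^j$. So at most $\log_2(\bar K/K_0)$ indices are marked. □

The next lemma is the central estimate. A step is either fast, or it brings the residual down to the level of a positive margin of the limit.

**Lemma 3.5** *Let iteration $k$ be steady, and suppose that*
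$$\varepsilon_k\le\frac{\eta_k}{4K_k}. \tag{6}$$
*Then at least one of the following holds:*

(i) *the Newton step is accepted, and $\rho_{k+1}\le7\varepsilon_k\Delta_k$;*

(ii) *$m_k>0$ and $\rho_{k+1}\le7\sqrt n\,m_k$.*

**Proof.** We omit the index $k$ from $x,d,\tilde d,K,\Delta,\theta,\eta,\varepsilon,m,\Phi,\varphi$. Put
$$e:=x^*-x,\qquad\tau:=5\rho_{k+1}/\rho_k\le5\eta\le1/2 .$$
By (4) and steadiness,
$$\|x^{k+1}-x^*\|\le\sum_{j\ge1}2K_{k+j+1}\rho_{k+j}\le4K\rho_{k+1}\sum_{j\ge1}2^{-8(j-1)}\le5K\rho_{k+1}=\tau\Delta. \tag{7}$$
Since $\|x^{k+1}-x\|\le2\Delta$, it follows that $\|e\|\le(2+\tau)\Delta\le3\Delta$.

Let $\|h\|\le3\Delta$. From $1+\|F'(x)\|\le K$ and $\varepsilon\le K/3$ we get $\|z(x+h)-z(x)\|\le4K\Delta=\theta$. Each $F_i$ occurs at most once in $\Phi$, and the other components are affine. Hence
$$\big|\,\|\Phi(x+h)\|-\varphi(h)\,\big|\le\varepsilon\|h\|.$$
Lemma 3.1, applied at $x+d$ and at $x^*$, now gives
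$$\rho(x+d)\le\varphi(d)+2\varepsilon\Delta,\qquad\varphi(e)\le\sqrt n\,m+\varepsilon\|e\|. \tag{8}$$
As $K_k=K_{k-1}$, Step (S.2) is executed. There are two cases.

*The Newton step is rejected.* Since $K_{k+1}=K$, Step (S.4) shows that $\|x^{k+1}-x\|\le\Delta/2$. With (7) this gives $\|e\|\le\Delta$. By (8),
$$\varphi(d)\le\varphi(\tilde d)\le\varphi(e)\le\sqrt n\,m+\varepsilon\Delta,\qquad\rho(x+d)\le\sqrt n\,m+3\varepsilon\Delta.$$
One of the two tests has failed, so $\eta\rho_k<\sqrt n\,m+3\varepsilon\Delta$. By (6), $\varepsilon\Delta\le\eta\rho_k/4$. Therefore
$$\rho_{k+1}\le\eta\rho_k<4\sqrt n\,m,$$
and (ii) holds.

*The Newton step is accepted.* The vector $e$ need not belong to $B(0,2\Delta)$, but
$$h:=\frac{e+\tau\tilde d}{1+\tau}\qquad\text{satisfies}\qquad\|h\|\le\frac{(2+\tau)\Delta+\tau\Delta}{1+\tau}=2\Delta .$$
Convexity of $\varphi$ and the first acceptance test give
$$\varphi(d)\le\varphi(h)\le\varphi(e)+\tau\varphi(\tilde d)\le\varphi(e)+5\eta\rho_{k+1}.$$
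Together with (8), this yields $\rho_{k+1}\le\sqrt n\,m+5\varepsilon\Delta+5\eta\rho_{k+1}$. Since $5\eta\le1/7$,
$$\rho_{k+1}\le\tfrac76\big(\sqrt n\,m+5\varepsilon\Delta\big).$$
Thus (i) holds if $\sqrt n\,m\le\varepsilon\Delta$, and (ii) holds otherwise. □

We can now state the main result.

**Theorem 3.6** *Let $F$ be continuously differentiable, let Assumption A hold, and put*
$$N_0:=2\nu+2\log_2(\bar K/K_0)\le4n+2\log_2\bar K.$$

(a) *The sequence $\{x^k\}$ converges to a solution $x^*$.*

(b) *Among the iterations satisfying (6), all but at most $N_0$ accept the Newton step and satisfy $\rho_{k+1}\le7K_k\varepsilon_k\rho_k$.*

(c) *If the algorithm does not stop, the Newton step is eventually always accepted, and $x^k\to x^*$ Q-superlinearly. The rate is Q-quadratic if $F'$ is locally Lipschitz continuous.*

(d) *Let $F'$ be $M$-Lipschitz on each ball $B(x^k,3\Delta_k)$, and put*
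$$N:=N_0+2+\Big\lceil\tfrac19\log_2^+(M\bar K^4\rho_0)\Big\rceil.$$
*Then all but at most $N$ iterations accept the Newton step and satisfy*
$$\rho_{k+1}\le21M\bar K^2\rho_k^2. \tag{9}$$
*For every $\delta\in(0,1/2]$, we have $\rho_k\le\delta\rho_0$ whenever $k\ge N+\lceil\log_2\log_2(1/\delta)\rceil$.*

(e) *If $F$ is affine, the algorithm stops at a solution after at most $N_0+1$ iterations.*

**Proof.** Part (a) was shown above.

(b) By Lemmas 3.4 and 3.5, it suffices to show that at most $2\nu$ steady iterations satisfy (ii). Let $k$ be such an iteration, and let $j\ge2$. Steadiness gives $\eta_{k+1}=\eta_k$, so
$$\rho_{k+j}\le2^{-9(j-2)}\eta_k\rho_{k+1}.$$
Using also $K_{k+j}^2\le4^{j-1}K_k^2$, we obtain
$$m_{k+j}\le2\theta_{k+j}=8K_{k+j}^2\rho_{k+j}\le32K_k^2\eta_k\rho_{k+1}=\frac{\rho_{k+1}}{16\sqrt n}\le\frac7{16}m_k.$$
Hence $m_{k+j}$ does not lie in the dyadic interval containing $m_k$. Each of the $\nu$ intervals therefore contains $m_k$ for at most two steady iterations satisfying (ii).

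(c) We have $x^k\to x^*$ and $\Delta_k\to0$, so $\varepsilon_k\to0$. The right side of (6) is bounded away from zero. By (b) and (5), for all large $k$ the Newton step is accepted and
$$\|x^{k+1}-x^*\|\le21\bar K^2\varepsilon_k\rho_k .$$
Local Lipschitz continuity of $r$ gives $\rho_k=O(\|x^k-x^*\|)$, which proves Q-superlinear convergence. If $F'$ is locally Lipschitz continuous, then also $\varepsilon_k=O(\rho_k)$.

(d) Here $\varepsilon_k\le3M\bar K\rho_k$. Thus (6) holds as soon as $6144\sqrt n\,M\bar K^4\rho_k\le1$. Put $k_0:=N-N_0$. From $\rho_k\le(512\sqrt n)^{-k}\rho_0$ we get
$$M\bar K^4\rho_k\le\frac1{2^{18}n}\qquad\forall k\ge k_0 .$$
So (6) holds for $k\ge k_0$, and (b) proves the first claim.

The numbers $w_k:=21M\bar K^2\rho_k$ are nonincreasing, and $w_{k_0}\le1/2$. An iteration satisfying (9) gives $\rho_{k+1}\le w_k\rho_k$ and $w_{k+1}\le w_k^2$. After $j$ such iterations beyond $k_0$, the residual is therefore at most
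$$2^{-(2^j-1)}\rho_{k_0}\le2^{-2^j}\rho_0 .$$
At most $N_0$ iterations beyond $k_0$ violate (9), which proves the second claim.

(e) Now $\varepsilon_k=0$ for all $k$. By (b), all but at most $N_0$ iterations give $\rho_{k+1}=0$. □

We next verify Assumption A and bound $\bar K$ in terms of the problem data.

**Corollary 3.7** *Let $\|F'\|\le L$, let $F'$ be $M$-Lipschitz on $\mathbb R^n$, and put $\kappa:=1+L+\chi$. Suppose that one of the following holds:*

(G) *Safeguard G is used, and (GD) holds on $\{x:g(x)\le c_2\rho_0^2\}$;*

(E) *Safeguard E is used, $F$ is monotone, and (EB) holds on $\{x:\rho(x)\le\rho_0\}$;*

(P) *Safeguard P is used, (EB) holds on $\{x:\rho(x)\le\rho_0\}$, and $4M\chi^2\rho_0\le1$.*

*Then Assumption A holds with $\bar K=O(\kappa)$, and Theorem 3.6 applies with*
$$N\le4n+O\big(\log\kappa+\log^+(M\rho_0)\big).$$
*The safeguard is called at most $N$ times in the whole run. In case (G), the total number of descent steps is*
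$$O\big(\chi^2(N\Lambda^2+M\rho_0)\log(n\kappa)\big).$$

**Proof.** We show that each call terminates with $\|x^{k+1}-x^k\|=O(\chi\rho_k)$.

In case (G), all iterates of the safeguard lie in the stated level set, so Lemma 2.2(a) applies. In case (E), they are no farther than $x^k$ from a solution nearest to $x^k$, so the displacement is at most $2\chi\rho_k$. In case (P), Lemma 2.4 shows that every linearization step succeeds, and the step lengths add up to at most $2\chi\rho_k$.

Step (S.4) now gives $\bar K=O(\kappa)$, and the bounds on $N$ and on the number of calls follow from Theorem 3.6(d). For the last claim, add the bounds of Lemma 2.2(b) over the calls, using $\log(1/\eta_k)=O(\log(n\kappa))$ and $\sum_k\rho_k\le2\rho_0$. □

For a uniform $P$-function with bounded and Lipschitz continuous Jacobian, case (G) applies from every starting point, by Proposition 2.3(c). The next result is the direct counterpart of [13, Theorems 3.5 and 3.6]. It requires only continuous differentiability of $F$.

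**Corollary 3.8**

(a) *Let Algorithm 3.2 generate an infinite sequence $\{x^k\}$ with accumulation point $\bar x$. Suppose that Safeguard G is used and (GD) holds near $\bar x$, or that Safeguard P is used and (EB) holds near $\bar x$. Then Assumption A holds, and Theorem 3.6 applies with $x^*=\bar x$. In particular, this is so for either safeguard if $\bar x$ is b-regular.*

(b) *Let $F$ be any affine map, and let Safeguard G be used. If every call of the safeguard terminates, the algorithm stops at a solution after finitely many iterations.*

**Proof.** (a) Choose $R>0$ such that the assumed inequality holds on $B(\bar x,2R)$ and $F'$ varies by at most $1/(4\chi)$ on $B(\bar x,3R)$. Put $C:=\max\{2c_2\chi/\sigma,\,2\chi\}$. Let $k\ge1$ be so large that $C\rho_k\le R$, and suppose that $x^k\in B(\bar x,R)$.

If the safeguard is called, induction with Lemma 2.2(a) or Lemma 2.4 shows that its iterates stay in $B(x^k,C\rho_k)\subseteq B(\bar x,2R)$. If the Newton step is accepted, then $K_k=K_{k-1}$ and
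$$\|d^k\|\le2K_{k-1}\eta_{k-1}\rho_{k-1}\le\rho_{k-1}.$$
In both cases $\|x^{k+1}-x^k\|\le C\rho_{k-1}$.

The series $\sum_k\rho_k$ converges, and $\bar x$ is an accumulation point. Hence the sequence eventually stays in $B(\bar x,R)$ and converges to $\bar x$. All quantities entering (S.4) are then bounded, so $\bar K<\infty$. The last statement follows from Proposition 2.3(a).

(b) Suppose that the sequence is infinite. Then $\rho_k\to0$. By (2) and Proposition 2.3(b), inequality (GD) holds with a fixed $\chi$ at all iterates of all sufficiently late calls. Lemma 2.2(a) gives $\bar K<\infty$, which contradicts Theorem 3.6(e). □

## 4 Examples

The first example lies outside the theories based on regularity, monotonicity or piecewise error bounds.

**Example 4.1** Let $\mathbb B=[0,\infty)\times\mathbb R$ and $F(x)=(2x_1+x_2^2,\,0)$. The solution set is the line $x_1=0$. No solution is isolated or b-regular, and $F$ is not monotone near any solution. The branch $\{x:x_1\ge0,\ F_1(x)=0\}$ consists of the origin only. The point $(0,t)$ has distance $|t|$ from this branch but violates its equation by only $t^2$. So the piecewise error bound of [10] fails at the origin.

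On the other hand, $\partial g/\partial x_1=2a_1+b_1$ and $r_2=0$. By Lemma 2.1, (GD) holds on $\mathbb R^2$ with $\chi=\beta/(\beta-\alpha)$. Thus Corollary 3.8(a) applies at every solution with Safeguard G. The margin of the solution $(0,t)$ is $t^2$ and can be arbitrarily small.

The second example shows that the term $2\nu$ in Theorem 3.6 cannot be reduced.

**Example 4.2** Let $\mathbb B=\mathbb R^n_+$ and $F(x)=x-q$, where
$$q_i:=(\eta^2/2)^i,\qquad\eta:=2^{-11}n^{-1/2}.$$
Then $z(x)=q$, $r(x)=x-q$ and $\nu=n$. Use the safeguard $x\mapsto q+\eta(x-q)$, which achieves exactly the required reduction. Throughout the run, $K_k=2$, $\eta_k=\eta$, $\Delta_k=2\rho_k$ and $\theta_k=16\rho_k$. The unique unconstrained minimizer of $\varphi_k$ leads to the point with components $q_j/2$ for uncertain $j$ and $q_j$ otherwise.

Let $v^i$ have components $q_j$ for $j<i$ and $q_j/2$ for $j\ge i$. For $i\le n$ we have $q_i/2\le\rho(v^i)\le q_i$. At $v^i$, exactly the indices $j\ge i$ are uncertain. So the Newton step is zero and is rejected.

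After the safeguard, the residual lies in $[\eta q_i/2,\,\eta q_i]$, and exactly the indices $j>i$ are uncertain. The step to $v^{i+1}$ has length at most $\eta q_i\le\Delta_k$. Its model value and its new residual are both at most $\eta^2q_i/2\le\eta\rho_k$, so it is accepted.

From $x^0=v^1+e_1$, all indices are uncertain and the step to $v^1$ is accepted. The solution $v^{n+1}=q$ is therefore reached after exactly $2n+1=N_0+1$ iterations.

The last example shows that, for the method of [13] as well, a small initial error does not prevent a delay of $n$ iterations.

**Example 4.3** Let $\mathbb B=\mathbb R^n_+$, $t>0$, and
$$F_1(x)=x_1-t,\qquad F_i(x)=x_i-\tfrac12x_{i-1}+4^{1-i}t\quad(i\ge2).$$
The solution $x_i^*=4^{1-i}t$ is b-regular. Proposition 2.3(c) applies with $\chi_0=2$ for all $n$ and $t$.

Suppose that $x_i=0$ for all $i>k$. Then $x_i=0<F_i(x)$ for $i\ge k+2$, so $r_i=a_i=b_i=0$ for these indices. Both the Newton direction of [13] and $\nabla g(x)$ vanish in these components. Starting from $x^0=0$, that method therefore needs at least $n$ iterations to reach $x^*$, although $\|x^0-x^*\|\le2t$ can be arbitrarily small.

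## 5 Final Remarks

We have given a safeguarded Newton method for BVIP with an explicit bound on its number of slow iterations. Under the assumptions of Corollary 3.7, the bound is $4n$ plus logarithmic terms, and the limit need not be isolated, regular or strictly complementary.

The results concern Algorithm 3.2 in exact arithmetic, not the unmodified method of [13]. The constants were chosen to simplify the proofs, and we report no numerical tests. The iteration count includes each safeguard call as one iteration, so it should be read together with the cost of a call. For Safeguard G this cost is polynomial in $\chi$, $L$ and $M\rho_0$. For Safeguard P it may be exponential in $n$. Outside the setting of Proposition 2.3(c), the constant $\chi$ may itself be large because of near degeneracy; our estimates show that small margins affect the worst-case bound in no other way.

Two questions remain. The first is which nonmonotone problems, beyond those satisfying (GD), admit an inexpensive safeguard whose displacement is proportional to the residual. The second is whether the additive bound extends to general closed convex sets, where a replacement for the finite list of margins is needed.
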